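# Which Finite Objects Can Be Made Durable in Constant Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Compare-and-swap (CAS) and LL/SC have durable, detectable implementations in which every operation and every recovery takes constant time. We determine which finite deterministic object types share this property. We consider deterministic wait-free implementations for $n$ processes that crash independently. Constants may depend on the type, a memory word is wide enough for a constant number of process names and sequence numbers, and space is not restricted.

The answer is a dichotomy. Call a type *settling* if each of its operations, when repeated, eventually stops changing the state. Every settling type has a constant-time durable implementation from read, write, CAS and fetch-and-add. Every other finite type, even a single bit that can be flipped and read, needs $\Omega(\log n/\log w)$ steps, *whatever* atomic instructions the hardware offers on single $w$-bit words. Suitable instructions attain this bound.

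For finite types whose operations return the previous state, we also determine exactly when read, write and CAS suffice. When they do not, as for a two-permit semaphore, $\Omega(\log n/\log\log n)$ steps are needed even if hardware swap is added.

## 1 Introduction

In a system with non-volatile memory, a process that crashes loses its registers while the memory survives. If the crash comes close to an atomic instruction, the process can lose both the response and the knowledge of whether the instruction ran. A *durable* object repairs this loss in software, so that a restarted process can finish its interrupted operation exactly once.

Jayanti, Jayanti and Jayanti [18] showed that the repair costs only a constant factor for writable CAS and LL/SC. In their algorithms one of several contending operations is an *installer*, whose effect is recorded. The others are *hitchhikers*, which are linearized where nobody can observe them and so need no record. We ask how far constant-time durability extends, and whether better hardware could extend it further.

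Without crashes the second question is trivial, since an object that fits in a word takes one step given the right instruction. With crashes, we show that a finite type can be made durable in constant time exactly when all but boundedly many of any crowd of identical operations can hitchhike.

**Settling types and restless loops.** A finite deterministic type has finitely many states and operations, where the arguments count as part of the operation. We delete unreachable states and merge states that no sequence of operations distinguishes. Write $xa$ for the state that operation $a$ produces from state $x$. The *state graph* has an $a$-edge from $x$ to $xa$ for every $x$ and $a$.

- Operation $a$ *rests* at $x$ if $xa=x$.
- The type is *settling* if, for all $x$ and $a$, the sequence $x,xa,xa^2,\dots$ reaches a state at which $a$ rests.
- A *restless $L$-loop* is a closed walk that begins with $L$ consecutive $a$-edges, for some $a$, and visits no state at which $a$ rests. A *restless loop* is a restless $1$-loop.
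- A *fetch type* is one in which every operation returns the state in which it found the object.

**Previous work and the state of the art.** Constant-time durable implementations are known for registers, CAS and LL/SC [3, 5, 18]. Programs that use only read, write and CAS can be made durable with constant overhead [5]. For test-and-set, fetch-and-add and swap, wait-free recovery is impossible from the primitive itself and registers [3, 21, 20]. These impossibility results do not apply once CAS is available.

The closest lower bounds concern recoverable mutual exclusion. Extending a result of Chan and Woelfel [7], Chan, Giakkoupis and Woelfel [6] proved that a recoverable lock needs $\Omega(\min(\log_w n,\log n/\log\log n))$ remote memory references with arbitrary $w$-bit instructions. Fast locks can be built from a swap that saves its own response [13], so one expects a similar bound for durable objects strong enough to queue $n$ processes. That reasoning does not address objects with a constant number of states. We know of no earlier classification of types by the time that durability costs.

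**Our contributions.** Let $\ell\ge 2\log n$ be the number of bits in a process name or a sequence number. As in [18], sequence numbers are assumed not to overflow. All results concern deterministic wait-free implementations under independent crashes. The step complexity bounds both operations and recoveries.

**Theorem 1.1 (Dichotomy).** *For every finite deterministic type $T$ there is a constant $C_T$ such that the following hold for all word sizes $w\ge C_T\ell$, with hidden constants depending only on $T$.*

1. *If $T$ is settling, it has a durable implementation with step complexity $O(1)$ from read, write, CAS and fetch-and-add.*
2. *Otherwise, the optimal step complexity of a durable implementation of $T$ from arbitrary single-word instructions is $\Theta(1+\log n/\log w)$.*

**Theorem 1.2 (When CAS suffices).** *Let $T$ be a finite deterministic fetch type. Hidden constants depend only on $T$.*

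1. *If $T$ has no restless loop, it has a durable implementation with step complexity $O(1)$ from read, write and CAS on $O(\ell)$-bit words.*
2. *Otherwise, every durable implementation of $T$ from read, write, swap and CAS has step complexity $\Omega(\log n/\log\log n)$, for any word size.*

Finite fetch types therefore fall into three classes.

| State graph | Hardware for constant time | Examples |
|---|---|---|
| No restless loop | CAS | resettable test-and-set; a field of constant width with swap, CAS, and, or, min and max |
| Settling, with a restless loop | CAS and fetch-and-add, but not CAS and swap | a semaphore with a constant number $r\ge2$ of permits |
| Not settling | none, on words of $n^{o(1)}$ bits | fetch-and-flip; fetch-and-increment modulo $k\ge2$ |

Here a semaphore is a counter in $\{0,\dots,r\}$ whose increment and decrement saturate and return the previous count.

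On words of $n^{o(1)}$ bits, then, no new instruction can make a finite type durable in constant time unless CAS and fetch-and-add already do so on $O(\ell)$-bit words. Fetch-and-add is what completes the instruction set, although it cannot itself be made durable in constant time on such words.

Our lower bounds allow unlimited memory, use at most one crash per process, and tolerate slow recovery. For a non-settling type and $w=n^{o(1)}$, even if recovery may take $n^{o(1)}$ steps, some operation that never crashes takes a superconstant number of steps.

**Our approach.** The constant-time algorithms generalize installers and hitchhikers to batches. The difficulty is that an operation may need several others to take effect back to back before it can hitchhike. We collect operations by adding encodings of their names into one word. While few are waiting, the names can be decoded. When too many are waiting, we apply a batch *anonymously* and let the waiting operations decide afterwards which of them it contained.

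For the lower bounds we construct a *ghost*: an operation that completes, although every other operation responds as if it had never been invoked. Hiding a step among the steps of processes that then crash is an idea of [6, 7]. We give a short entropy proof of the hiding property we need. We also schedule the crashes in small bursts, each of which unfolds as if no other operation were pending. This prevents the implementation from assembling a batch for the ghost to hitchhike on.

### 1.1 Other Related Work

Recoverable consensus numbers [12, 9] classify types by what they can compute under crashes, rather than by their cost. Anderson and Kim [2] rank fetch-and-$\phi$ primitives by how many successive invocations they can tell apart, in order to build crash-free locks. Jayanti [16] proved logarithmic crash-free lower bounds for objects such as large counters.

Our algorithms borrow several tools: double refresh [1, 17], round-robin helping [15], combining trees [8], trees whose degree grows with the word size [19], announcing operations by fetch-and-add [11], and recovering a small set from its power sums [10].

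## 2 Model

There are $n$ asynchronous processes and an unlimited number of non-volatile $w$-bit words. An *instruction* is a function $f:\{0,1\}^w\to\{0,1\}^w$. In one *step*, a process atomically replaces the value $y$ of one word by $f(y)$ and receives $y$. Local computation is free, and logarithms are base 2.

The caller gives each operation an identifier $u=(p,s)$, meaning that it is the $s$th operation of process $p$ on the object. Detectability generally requires auxiliary state of some kind [4]. A process may crash at any point, including between its last step and its response. It loses its local state and is later restarted with only the interrupted operation and its identifier. A *call* is an invocation or a restart. We consider executions with fewer than $2^\ell$ calls.

An implementation is *durable* if every finite execution is linearizable, where an operation lasts from its invocation until one of its calls returns. This is the condition used in [3, 20]. A *$(t,\tau)$-implementation*, with $1\le t\le\tau$, is one in which every invocation returns within $t$ steps and every restart within $\tau$ steps, unless it crashes first. The *step complexity* is the least $t$ for which the implementation is a $(t,t)$-implementation.

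The Recover/Detect interface of [18] gives the same step complexity up to a constant factor.

- Given that interface, a process saves its identifier and detection value before an operation. After a crash it runs Recover and Detect, and repeats the operation if the detection value has not grown.
- Given our interface, a process saves the operation and its identifier before starting, and the identifier and response after finishing. Recover restarts an unfinished operation, and Detect returns the last finished sequence number and response.

In our algorithms **a restart simply runs the operation's code again from its first line**. The code returns the state just before the operation's linearization point, from which the response can be computed locally. We write $Q$ for the set of states and $q_0$ for the initial state. A *write-once* word is initially $\bot$ and is changed only by $\mathrm{Set}(X,v)$, which abbreviates $\mathrm{CAS}(X,\bot,v)$.

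## 3 The Batcher Building Block

Both constant-time algorithms keep the object's state in a word $Z$ and change it in batches.

### 3.1 Intuitive description of Algorithm Batcher

For each operation $a$ and each $i\ge1$, the write-once word $\mathit{Batch}[a][i]$ can receive a pair $(\mathit{size},\mathit{tag})$, which asks for $a$ to be applied $\mathit{size}$ times in a row. The write-once word $\mathit{From}[a][i]$ receives the state at which that batch began. The fields of $Z$ are:

- $\mathit{val}$, the object's state, and $\mathit{time}$, the number of changes to $Z$ so far;
- $\mathit{cnt}[a]$, the number of $a$-batches applied, and $\mathit{from}[a]$, the state at which the last one began;
- $\mathit{room}[a]$, the index of the last applied $a$-batch with tag *anon*;
- $\mathit{seen}[x]$, the last time at which the object passed through state $x$.

Initially $\mathit{val}=q_0$ and all counters are 0. For a fixed type, $Z$ has $O(\ell)$ bits.

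The value $\mathrm{next}(z,b)$ is obtained from $z$ by incrementing $\mathit{time}$, applying the batches $b[a]\neq\bot$ in a fixed order, and updating the other fields accordingly. In particular, $\mathit{seen}[x]$ becomes the new time for every state $x$ on the way, including the first and the last.

**Algorithm 1: Batcher.**
```
procedure Refresh()
1   z ← Z
2   for each a with z.cnt[a] > 0: Set(From[a][z.cnt[a]], z.from[a])
3   for each a: b[a] ← Batch[a][z.cnt[a] + 1]
4   if some b[a] ≠ ⊥ then CAS(Z, z, next(z, b))

procedure Push()
5   Refresh(); Refresh(); Refresh()
```

A *move* is a successful CAS at Line 4. Together the moves trace a walk from $q_0$ in the state graph, which we call the *trajectory*.

### 3.2 Correctness of Batcher

**Lemma 3.1.** *Suppose that $\mathit{Batch}[a][i]\ne\bot$ and $Z.\mathit{cnt}[a]\ge i-1$ when a Push begins. If the Push completes, then by that time the batch has been applied and $\mathit{From}[a][i]$ holds the state at which it began.*

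*Proof.* Suppose the batch is still unapplied after two Refreshes. Each of them attempted a CAS and failed, so a move occurred between Lines 1 and 4 of each. Since $Z$ never repeats a value, the process that moved during the second Refresh read $Z$ after the Push began. It then read $\mathit{Batch}[a][i]$, so its move applied the batch, a contradiction.

The third Refresh therefore reads $\mathit{cnt}[a]\ge i$. If it reads $i$, it sets $\mathit{From}[a][i]$. Otherwise, the process that advanced $\mathit{cnt}[a]$ past $i$ did so before moving. ∎

## 4 DuraRest and DuraRoom: constant-time durable implementations

### 4.1 Intuitive description of Algorithm DuraRest

Suppose the type has no restless loop. An operation $a$ competes to be the sole member of the next $a$-batch. Each time it loses, it makes sure that the winner is applied. After $|Q|+1$ losses the trajectory has closed a loop through an $a$-edge. That loop passes through a state at which $a$ rests, and the operation hitchhikes there.

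The word $\mathit{Try}[u]$, initially $\bot$, lets operation $u$ find its last attempt after a crash.

**Algorithm 2: DuraRest.**
```
procedure Apply(a, u)
1   i ← Try[u]
    if i ≠ ⊥ and Batch[a][i] = (1, u) then { Push(); return From[a][i] }
2   t0 ← Z.time
3   repeat |Q| + 1 times
4       i ← Z.cnt[a] + 1; Try[u] ← i
5       Set(Batch[a][i], (1, u)); Push()
6       if Batch[a][i] = (1, u) then return From[a][i]
7   z ← Z; return the first state x with xa = x and z.seen[x] > t0
```

**Theorem 4.1.** *For every fixed finite deterministic type with no restless loop, DuraRest is durable and has step complexity $O(1)$. It uses read, write and CAS on $O(\ell)$-bit words.*

The proof is in Appendix A.1.

### 4.2 Intuitive description of Algorithm DuraRoom

Now suppose only that the type is settling, and let $r=|Q|$. Then $a$ rests at $xa^r$ for every $x$. An operation can thus hitchhike behind $r$ consecutive copies of itself. Losing $r$ separate races is not enough, because other operations may intervene.

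Operations $a$ gather in a *room*, which is a word $X[a][e]$. The current room is the one with $e=Z.\mathit{room}[a]$. A room holds a counter $j$, a set $S$ of at most $r$ identifiers, and $r+1$ integer sums. Initially the set is empty and all numbers are 0.

1. Operation $u$ *enters* by adding $\mathrm{code}(u)=(1,u,u^2,\dots,u^r)$ to the sums with one fetch-and-add. Here $u$ is viewed as an integer below $2^{2\ell}$, and each sum has $2\ell(r+1)$ bits.
2. The first sum, $\mathit{count}$, is the number of operations waiting in the room. If a value $x$ of the room has $\mathit{count}\le r$, then by Newton's identities its sums determine the set $\mathrm{waiting}(x)$ of those operations.
3. While $\mathit{count}\le r$, a waiting operation may *seal* the waiting set. It uses a CAS to increment $j$, copy the set to $S$, and clear the sums. The $j$th sealed set becomes batch $e+j$. The set is *served* once this batch is applied and the result of each member $v$ is stored in $\mathit{Res}[v]$.
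4. If $\mathit{count}>r$, the room is *jammed* and is never sealed again. The names may no longer be decodable, but more than $r$ distinct operations are certainly pending. An anonymous batch of size $r$ is applied, and the same move opens a new room.
5. The operations left over from the jammed room compete for the $r$ *seats* of that batch. Those that get no seat hitchhike behind it.

A process that crashes around its fetch-and-add either decodes the room and learns what happened, or finds the room jammed. In the latter case, unless it was sealed earlier, it does not matter whether it entered: it may compete for a seat either way.

The arrays $\mathit{Room}$, $\mathit{Res}$ and $\mathit{Seat}$ are write-once.

**Algorithm 3: DuraRoom.**
```
procedure Apply(a, u)
1   Set(Room[u], Z.room[a]); e ← Room[u]
2   loop
3       x ← X[a][e]; i ← e + x.j
4       if x.j > 0 then
5           Set(Batch[a][i], (|x.S|, named)); Push()
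6           for k ← 1 to |x.S|:
                Set(Res[kth smallest member of x.S], From[a][i]·a^(k−1))
7       if Res[u] ≠ ⊥ then return Res[u]
8       if x.count > r then exit the loop
9       if u ∈ waiting(x) then CAS(X[a][e], x, (x.j + 1, waiting(x), 0))
10      else FetchAndAdd(X[a][e], code(u))
11  Set(Batch[a][i+1], (r, anon)); Push()
12  for k ← 1 to r
13      Set(Seat[a][e][k], u)
        if Seat[a][e][k] = u then return From[a][i+1]·a^(k−1)
14  return From[a][i+1]·a^r
```

**Theorem 4.2.** *For every fixed finite deterministic settling type, DuraRoom is durable and has step complexity $O(1)$. It uses read, CAS and fetch-and-add on $O(\ell)$-bit words.*

The proof is in Appendix A.2. Neither algorithm refers to $n$, so processes with arbitrary $\ell$-bit names may join at any time.

## 5 DuraTree: a durable implementation of every finite type

Call a deterministic type *$\beta$-composable* if its operation sequences induce at most $2^\beta$ distinct maps on $Q$. Every fixed finite type is $O(1)$-composable. Fetch-and-add, fetch-and-xor and swap on $b$ bits are each $(b+1)$-composable. We compose maps from left to right.

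### 5.1 Intuitive description of Algorithm DuraTree

Processes sit at the leaves of a complete $d$-ary tree. Each non-root node emits batches numbered $1,2,\dots$, and a batch is represented by the composition of its operations. The $s$th batch of a leaf is its process's $s$th operation.

An internal node *accepts* its children's batches into an open batch. It *seals* that batch once its previous batch has been accepted by its parent. The root never seals, and its open batch is the linearization.

When batch $s$ of node $c$ is accepted, the write-once *receipt* $\mathit{Rec}[c][s]$ is filled with two items: the number of the parent's batch that it joined, and the composition of everything before it in that batch. An operation computes its result by following receipts up to the root.

The word $X[v]$ of an internal node holds:

- $k$, the number of sealed batches;
- $f$, the map of batch $k$, and $g$, the map of the open batch $k+1$;
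- a counter $\mathit{round}$;
- for each child $c$, a triple $\mathit{slot}[c]=(s,k,g)$, consisting of the number of the last batch accepted from $c$ and the two items of its receipt.

A leaf holds only $k$ and $f$. Initially all numbers are 0 and all maps are the identity.

Full sequence numbers in the slots would limit the degree to about $w/\ell$. We therefore store them modulo $m=d+3$, and $\equiv$ denotes congruence modulo $m$. Rounds make this safe. Each round allows at most one acceptance per child and at most one seal. Ending a round requires helping one child, in round-robin order. A stale request can then be ignored, because somebody else has already carried it out.

**Algorithm 4: DuraTree.**
```
procedure Forward(c)                      // v is the parent of c
1   (s, h) ← (X[c].k, X[c].f)             // one read
2   ρ ← X[v].round
3   if s = 0 or Rec[c][s] ≠ ⊥ then return
4   atomically on X[v]:
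        if round ≤ ρ + d and slot[c].s ≡ s − 1 then
            { slot[c] ← (s mod m, (k+1) mod m, g); g ← g·h }
5   y ← X[v]
6   if y.slot[c].s ≡ s then Set(Rec[c][s], (k', y.slot[c].g)),
        where k' is the largest integer ≤ y.k + 1 with k' ≡ y.slot[c].k

procedure Tick(v)
7   ρ ← X[v].round
8   Forward(child number (ρ mod d) of v)
9   atomically on X[v]: if round = ρ then round ← ρ + 1

procedure Apply(a, (p, s))
10  c ← the leaf of p; π ← identity
11  Tick(parent(c)); write (k, f) = (s, a) to X[c]
12  while c is not the root
13      if X[c].k < s then
14          Forward(c); Tick(parent(c)); Tick(c)
15          atomically on X[c]: if k = s − 1 then (k, f, g) ← (s, g, identity)
16      Forward(c)
17      (s, h) ← Rec[c][s]; π ← h·π; c ← parent(c)
18  return q0·π
```

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every $\beta$-composable type and every $w\ge C(\ell+\beta)$, DuraTree can be run on $w$-bit words with a degree $d\ge2$ satisfying $d=\Theta(w/(\beta+\log w))$. It is durable and has step complexity $O(1+\log n/\log d)$. It uses the special instructions of Lines 4, 9 and 15.*

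The proof is in Appendix A.3.

## 6 Ghost operations and the lower bounds

### 6.1 Masking one step

**Definition 6.1.** An instruction set is *$L$-maskable* if the following holds for every word value $y$ and every list $f_1,\dots,f_K$ of its instructions with $K>L$. There are a set $V$ of $L$ indices and a sequence $A$ of distinct elements of $V$, possibly empty, such that at least half of the indices $z\notin V$ are *masked*. Index $z$ is masked if some sequence of distinct elements of $V\cup\{z\}$ contains $z$ and takes $y$ to the same value as $A$ does.

**Lemma 6.2.** *The set of all $w$-bit instructions is $4w$-maskable.*

*Proof.* Let $L=4w$. For a set $A$ of indices, let $\mathrm{val}(A)$ be the result of applying its instructions to $y$ in increasing order of index. Choose a uniformly random set $W$ of $L+1$ indices. Then independently choose a uniform subset $A\subseteq W$ and a uniform element $z\in W$. Call $z$ *exposed* if no subset of $W$ that contains $z$ has value $\mathrm{val}(A)$.

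Fix $W$. For each attainable value $c$, let $p_c=\Pr[\mathrm{val}(A)=c]$, and let $d_c$ be the number of elements of $W$ that lie in no subset with value $c$. Then $p_c\le2^{-d_c}$. There are at most $2^w$ values, so
$$\sum_c p_cd_c\le\sum_c p_c\log(1/p_c)\le w .$$
Hence $z$ is exposed with probability at most $w/(L+1)<1/4$.

Now condition on $z\notin A$, an event of probability $1/2$. The probability of exposure is then below $1/2$. Given $V=W\setminus\{z\}$ and $A$, the index $z$ is uniform outside $V$. So for some pair $(V,A)$, fewer than half of the indices outside $V$ are exposed. The others are masked. ∎

**Lemma 6.3.** *Read, write, swap and CAS together are $1$-maskable, for every word size.*

*Proof.* We choose one index $v$ and take $V=\{v\}$ and $A=(v)$.

If the list contains a write or a swap, let $v$ be its index. The sequence $(z,v)$ masks every $z$.

Otherwise, let $v$ be a CAS that changes $y$ if there is one, and any index if there is none. If $f_z(y)=y$, use $(z,v)$. If not, then $f_z$ and $f_v$ are both CAS instructions that change $y$. Use $(v,z)$, in which $z$ fails. ∎

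### 6.2 Masking a whole operation

Call one process the *observer* and the other $n-1$ *workers*. Assign one operation to each worker. Every execution below begins with a fixed *prelude*, a sequence of operations that the observer completes alone.

Let $s\ge1$. Fix a sequence $\sigma$ of at most $s$ operations and, for each $g\ge0$, a sequence $\phi_g$ of at most $s$ operations.

**Lemma 6.4 (Ghost lemma).** *Consider a $(t,\tau)$-implementation from an $L$-maskable instruction set that includes read, and suppose*
$$n>\big(84(L+s)\tau\big)^{t+1}.$$
*Then for some $g\ge0$ there are disjoint sets $V_1,\dots,V_g$ of $L$ workers each, a further worker $z$, and executions $H_1,\dots,H_g,H,H'$ with no pending operations, such that:*

1. *After the prelude, the operations of $H_j$ are those of $V_1\cup\dots\cup V_j$ and $j$ runs of $\sigma$ by the observer. The last run begins after all other operations have returned.*
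2. *After the prelude, the operations of $H$ are those of $V_1\cup\dots\cup V_g$, $g$ runs of $\sigma$, and one run of $\phi_g$. Those of $H'$ are the same, together with the operation of $z$. In both, the observer begins $\phi_g$ after all other operations have returned.*
3. *An operation that occurs in several of these executions has the same response in all of them.*

*No process crashes more than once in any of these executions.*

*Proof.* Pad each worker's invocation with reads of a private word, so that it takes exactly $t$ steps unless it crashes.

A *family of level $i$* consists of disjoint sets $P$ of *live* workers and $F$ of *finished* workers, an execution $E_S$ for each $S\subseteq P$, and pairwise disjoint sets of words $D_z$ for $z\in P$. We say that $z$ *owns* the words in $D_z$. We require the following.

- **(F1)** The workers invoked in $E_S$ are those in $F\cup S$. Those in $F$ have returned, and the observer is idle. Each worker in $S$ has taken exactly $i$ steps and has not crashed.
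- **(F2)** The responses of $F$, and the responses and final local state of the observer, do not depend on $S$. The final local state of a live worker $z$ is the same for all $S$ containing $z$.
- **(F3)** The final value of a word owned by $z$ depends only on whether $z\in S$. The final value of an unowned word does not depend on $S$.

At level 0 all workers are live and nothing is owned. The execution $E_S$ is the prelude followed by the invocations of $S$.

For $i<t$, property (F2) gives each live worker a well-defined next word and next instruction. We use two transformations that preserve the level.

*Discarding.* To discard a live worker $z$, remove it from $P$ and keep only the executions $E_S$ with $z\notin S$. Its words become unowned. Properties (F1)–(F3) still hold.

*Bursts.* Let $V$ be a set of $L$ live workers whose next steps are on the same unowned word, and let $A$ be a sequence of distinct members of $V$. Extend $E_V$ by the following fragment $\gamma$:

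1. The members of $A$ take one step each, in order.
2. All members of $V$ crash, before any of them returns.
3. They restart and run to completion, one at a time.
4. The observer runs $\sigma$.

Parts 3 and 4 access at most $(L+s)\tau$ words. Discard the owners of those words, other than members of $V$. Move $V$ from $P$ to $F$. For each set $S$ of remaining live workers, let the new execution be $E_{S\cup V}\,\gamma$.

This is a valid execution. By (F3), every word that $\gamma$ accesses has the same value after $E_{S\cup V}$ as after $E_V$. By (F2), the same is true of the local states of the processes in $\gamma$. Since $\gamma$ touches no word of a remaining live worker, (F1)–(F3) are preserved.

If this is the $j$th burst of the whole construction, put $V_j=V$ and $H_j=E_V\gamma$.

*Raising the level.* Let $\Delta=L+1+(L+s)\tau$ and $K=7\Delta$. We turn a family of level $i<t$ with $N$ live workers into a family of level $i+1$ with at least $N/(6K)$ live workers.

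For each word, divide the live workers about to access it into groups of exactly $K$, leaving fewer than $K$ ungrouped.

**Case 1: more than $N/2$ workers are ungrouped.** Choose at least $N/(2K)$ workers whose next steps are on distinct words. Draw an arc from a chosen worker $z$ to a chosen worker $z'\ne z$ if $z'$ owns the next word of $z$. Every out-degree is at most one, so the graph is 3-colorable.

Keep a largest color class and discard all other live workers. The next word of each remaining worker is now either unowned or its own. Extend each $E_S$ by one step of each member of $S$, and add each live worker's word to the set that it owns. This is a family of level $i+1$ with at least $N/(6K)$ live workers.

**Case 2: there are $G\ge N/(2K)$ groups.** Treat the groups in turn. For each group, first discard the owner of its word $R$, if there is one. Now $R$ has the same value $y$ in all executions of the family. If more than $L$ members of the group are still live, apply Definition 6.1 to $y$ and their next instructions, and perform the burst with the resulting $V$ and $A$.

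Each turn removes at most $\Delta$ workers from $P$. So, after all the turns, at least $G/2$ groups have lost at most $2\Delta$ members each. Consider such a group. At its turn it had at least $5\Delta$ live members outside its set $V$, and at least $5\Delta/2>2\Delta$ of them were masked. Hence some masked member is still live. Choose one from each such group, and discard all other live workers.

Each chosen worker $z$ has a masking sequence $B_z$ for its group's burst. In each $E_S$, and for each $z\in S$, replace the steps $A$ at the start of that burst by the steps $B_z$.

The word $R$ has the same value after $B_z$ as after $A$, and all members of $V$ crash immediately afterwards. From then on the configuration differs only in the local state of $z$, which takes no further step. The rest of the execution is therefore unchanged. The value that $z$ receives is determined by $y$ and $B_z$, so it does not depend on $S$. We obtain a family of level $i+1$ with at least $N/(4K)$ live workers.

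*Conclusion.* Since $6K\le84(L+s)\tau$, more than $s\tau$ workers are live at level $t$. Let $g$ be the total number of bursts, and let $H$ be $E_\emptyset$ followed by the observer's run of $\phi_g$. This run accesses at most $s\tau$ words, so some live worker $z$ owns none of them. Let $H'$ be $E_{\{z\}}$, followed by the return of $z$, followed by the same run of $\phi_g$.

Properties 1 and 2 hold by construction. Property 3 holds because no transformation changes the response of an operation that has already returned, and because $\phi_g$ sees the same values in $H$ and $H'$. ∎

### 6.3 Types that admit no ghost

**Lemma 6.5.** *A durable $(t,\tau)$-implementation from an $L$-maskable instruction set that includes read satisfies $n\le(84(L+s)\tau)^{t+1}$ in each of the following cases.*

1. *The type is finite and not settling, and any two states are distinguished by a sequence of at most $s$ operations.*
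2. *The type is a finite settling fetch type with a restless $L$-loop of length at most $L+s$.*
3. *The type is swap on at least $n$ values, and $s=1$.*

*Proof.* Suppose the inequality fails, so that Lemma 6.4 applies.

*Part 1.* Some state $q$ lies on a cycle of $a$-edges of length at least two. Let the prelude lead to $q$, give every worker the operation $a$, and let $\sigma$ be empty. The states $qa^{gL}$ and $qa^{gL+1}$ differ, so we may choose $\phi_g$ to distinguish them. The observer begins $\phi_g$ in the first of these states in $H$, and in the second in $H'$. Yet it receives the same responses, a contradiction.

*Part 2.* Let the loop start at $q$, follow $L$ consecutive $a$-edges, and return to $q$ by the sequence $\sigma$. Let the prelude lead to $q$, give every worker the operation $a$, and let $\phi_g=(a)$. In a fetch type, an operation and its response determine an edge of the state graph, and a linearization is a walk that uses exactly these edges.

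*Claim.* Suppose the edges of a walk from $q$ consist of some complete copies of the loop and $k\le L$ further $a$-edges. Then the further edges are the first $k$ edges of the loop, and the walk ends at $qa^k$.

Indeed, the copies of the loop contribute equally to the in-degree and out-degree of every state. So the further edges decompose into a simple path from $q$ to the end of the walk, together with cycles. The path has the form $q,qa,\dots,qa^{k'}$ with $k'\le k$, so it lies on the loop. The cycles are self-loops at states where $a$ rests, because the type is settling. Thus every edge of the walk that changes the state has both ends on the loop, and the walk never leaves the loop's states. Operation $a$ rests at none of those states. Hence there are no cycles and $k'=k$, which proves the claim.

We now show by induction on $j$ that the edges of $V_j$ and of the $j$th run of $\sigma$ form one copy of the loop. By Property 3 and the induction hypothesis, the claim applies with $k=L$ to a linearization of $H_j$ between the prelude and the last run of $\sigma$. So $V_j$ contributes the first $L$ edges of the loop. The last run of $\sigma$ begins at $qa^L$ and contributes the rest.

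Finally, apply the claim to $H$ with $k=0$ and to $H'$ with $k=1$. The observer's last operation returns $q$ in $H$ and $qa\neq q$ in $H'$, contradicting Property 3.

*Part 3.* Let the workers swap in distinct values, all different from the initial one. Let the prelude and $\sigma$ be empty, and let $\phi_g$ swap in the initial value. In $H'$, the operation linearized just after $z$ returns the value of $z$. It returns the same value in $H$, where nobody swaps that value in, a contradiction. ∎

**Proof of Theorem 1.1.** Part 1 is Theorem 4.2. The upper bound in Part 2 is Theorem 5.1 with $\beta=O(1)$, for which $\log d=\Theta(\log w)$.

For the lower bound, any two states are distinguished by at most $|Q|$ operations. Lemma 6.2 and Lemma 6.5(1) give
$$t+1\ \ge\ \frac{\log n}{\log\big(84(4w+|Q|)\tau\big)}. \tag{6.1}$$
Put $\tau=t$. Either $t\ge\log n$, or else $t<\log n\le w$ and the denominator is $O(\log w)$. ∎

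Inequality (6.1) also proves the statement about slow recovery in Section 1.

**Proof of Theorem 1.2.** Part 1 is Theorem 4.1. For Part 2, Lemma 6.3 lets us take $L=1$. Apply Lemma 6.5(2) if the type is settling, and Lemma 6.5(1) if it is not. Either way $n\le(ct)^{t+1}$ for a constant $c$ depending only on the type. Hence $t=\Omega(\log n/\log\log n)$. ∎

The same lemmas apply to types whose size grows with $n$ or $w$.

**Corollary 6.6.** *Let $w\ge\log n$. Every durable implementation of any of the following from arbitrary $w$-bit instructions has step complexity $\Omega(\log n/\log w)$, with an absolute constant:*

1. *fetch-and-add or fetch-and-xor on $b\ge1$ bits;*
2. *swap on $b\ge\log n$ bits;*
3. *a semaphore with more than $4w$ permits, initially all available.*

*For items 1 and 2 the bound is tight, up to a constant factor and an additive constant, when $w\ge C(\ell+b+1)$ and $b\le w^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

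*Proof.* Take $L=4w$. Items 1 and 2 follow from Parts 1 and 3 of Lemma 6.5 with $s=1$. For item 3, $L$ decrements followed by $L$ increments form a restless $L$-loop, so Part 2 applies with $s=L$. Tightness follows from Theorem 5.1. ∎

Item 3 shows that the word size in Theorem 1.1 must depend on the type.

## 7 Discussion and Remarks

For finite types, the cost of durability can be read from the state graph. Constant time is possible when a repeated operation comes to rest, and then CAS and fetch-and-add achieve it. Otherwise a combining tree is optimal, whatever the hardware.

These results concern time only. Our algorithms use fresh words and do not reclaim them, so they lack the $O(m+n)$ space bound for $m$ objects achieved in [18]. Their constants also grow with the type, whereas those of [18] do not depend on the number of values.

Three questions remain open.

1. Can every settling type be implemented in constant time with $O(1)$ words per object and per process?
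2. What is the classification when operands are as wide as a word? CAS is then easy [18] and swap is hard (Corollary 6.6), but we do not know the cost of a word that supports both fetch-and-or and fetch-and-and.
3. Does the dichotomy survive if processes can only crash all together? Lemma 6.4 relies on independent crashes, and locks are known to become cheaper without them [14].

## A Appendix

### A.1 Proof of correctness of DuraRest

An operation *installs* if its Set at Line 5 succeeds. Line 4 guarantees that $Z.\mathit{cnt}[a]\ge i-1$, so Lemma 3.1 applies to every Push in the algorithm.

**Lemma A.1.** *An operation installs at most once. If it installs batch $i$ and returns, then the batch is applied during the operation and the result is $\mathit{From}[a][i]$.*

*Proof.* When $u$ installs, $\mathit{Try}[u]=i$. The current call either crashes or returns at Line 6. Every later call either crashes or returns at Line 1. Thus $\mathit{Try}[u]$ never changes again, and $u$ attempts no other batch. Both returns follow a completed Push. ∎

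**Lemma A.2.** *If a call reaches Line 7, then a state $x$ as described there exists. Moreover, a move that occurs during the call passes through the returned state.*

*Proof.* In each iteration, batch $i$ is unapplied when $Z$ is read at Line 4, and is applied by the end of Line 5. So the moves between Lines 2 and 7 contain at least $|Q|+1$ edges labelled $a$. Two of these leave the same state.

The trajectory from the start of the first to the start of the second is a closed walk that begins with an $a$-edge. It is not restless, so it visits a state $x$ at which $a$ rests, and $z.\mathit{seen}[x]>t_0$.

Conversely, any state with $z.\mathit{seen}[x]>t_0$ lies on a move between Lines 2 and 7. ∎

**Proof of Theorem 4.1.** Linearize each installer whose batch has been applied at its edge of the trajectory. Linearize an operation that returns at Line 7 at the visit given by Lemma A.2. It did not install, and it leaves the state unchanged there. Omit all other operations; they are pending.

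Every linearization point lies within its operation's interval, and every result is the state just before that point. A call performs at most $|Q|+1$ Pushes and $O(|Q|)$ other steps. ∎

### A.2 Proof of correctness of DuraRoom

Fix $a$. By Line 1, all calls of an operation use the same room. An operation is *waiting* if it has entered and has not been sealed.

**Lemma A.3.** *The following hold for every room $e$ that is used.*

1. *Once the room is jammed, it stays jammed and its counter $j$ is fixed.*
2. *Batch $e+j$ can be set only to describe the room's $j$th sealed set, if that set exists. If the room jams with counter $J$, batch $e+J+1$ can be set only to $(r,\mathit{anon})$. Whenever a Set is attempted on a batch, all earlier $a$-batches have been applied.*
3. *When a call reaches Line 7, every set sealed in the room before its latest read at Line 3 has been served.*
4. *Each operation enters at most once. The room's sums equal the sum of $\mathrm{code}(u)$ over its waiting operations $u$.*

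*Proof.* We use simultaneous induction on the steps of the execution.

(1) The CAS at Line 9 expects a value with $\mathit{count}\le r$. Line 10 only increases $\mathit{count}$.

(2) The first room is 0. A further room can be read from $Z$ only after the current room $e$ has jammed, with some counter $J$, and batch $e+J+1$ has been applied. The new room is then $e+J+1$. Different rooms therefore use disjoint ranges of batch indices. Within a room, Lines 5 and 11 write the stated values.

For the last assertion, a call that uses room $e$ does so when $Z.\mathit{cnt}[a]\ge e$. The process that performs the $j$th seal has just passed Line 7 with $x.j=j-1$. By (3), the first $j-1$ sealed sets have been served. This covers Line 5. Line 11 is covered by (3) applied to the caller itself.

(3) As just noted, all sealed sets before number $x.j$ were served before that set was sealed. By (2) and Lemma 3.1, Lines 5 and 6 serve set number $x.j$.

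(4) Suppose $u$ executes Line 10. At its latest Line 3 the count was at most $r$, so the waiting set was decoded correctly, and $u$ was not in it. Nor had $u$ been sealed by then, since by (3) it would have returned at Line 7. So $u$ had not entered, and no other process enters on its behalf.

Each sum therefore has fewer than $2^\ell$ terms, each below $2^{2\ell r}$, and no addition carries into another field. A successful CAS at Line 9 seals exactly the waiting set and clears the sums. ∎

**Lemma A.4.** *A call executes at most $r+2$ iterations of the loop at Line 2.*

*Proof.* At most one iteration executes Line 10, and at most one leaves the loop. Every other iteration finds $u$ waiting and attempts the CAS at Line 9.

Between the reads of two consecutive such iterations there is no seal, because a seal would include $u$. So the first CAS failed because another operation entered, and the second iteration sees a larger count. These counts lie in $\{1,\dots,r\}$. ∎

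**Lemma A.5.** *An operation that is ever sealed can return only at Line 7. Any other operation can return only at Line 13 or 14. No operation holds two seats.*

*Proof.* A call that exits at Line 8 has read the room's final counter. By Lemma A.3(3), all of the room's sealed sets were served before it reached Line 7. Since it found $\mathit{Res}[u]=\bot$, it belongs to none of them. Conversely, $\mathit{Res}[u]$ is set only for sealed operations.

Every call scans the seats from the first. If $u$ holds seat $k$, all earlier seats are held by others, so no call of $u$ goes past seat $k$. ∎

Fix a finite execution in which the anonymous batch of room $e$ is applied, say at time $\theta$. Let $U$ be the set of $a$-operations $u$ that have $\mathit{Room}[u]=e$ and are never sealed.

**Lemma A.6.** *Every member of $U$ is invoked before $\theta$ and does not return before $\theta$. The seats of room $e$ that are empty at the end of the execution can be assigned to distinct pending members of $U$ that hold no seat.*

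*Proof.* Each member of $U$ read $Z.\mathit{room}[a]=e$, which is impossible after $\theta$. By Lemma A.5, it returns only after completing the Push at Line 11, and hence after $\theta$.

The room jammed, so $|U|>r$ by Lemma A.3(4). Only members of $U$ take these seats. If some seat is empty, then no member of $U$ has returned at Line 14, so every member without a seat is pending. There are more such members than empty seats. ∎

**Definition A.7 (Linearization).** Assign operations to the edges of each applied batch as follows.

1. The edges of a named batch go to the members of its sealed set, in increasing order of identifier.
2. The $k$th edge of an anonymous batch goes to the holder of seat $k$, with empty seats assigned as in Lemma A.6.
3. The operations that return at Line 14 are placed immediately after the anonymous batch of their room, within the same move.

All other operations are pending and are omitted.

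**Proof of Theorem 4.2.** Every edge of the trajectory is assigned one operation. No operation is used twice, by Lemmas A.3(4), A.5 and A.6.

A sealed operation entered before its batch was applied, and $\mathit{Res}[u]$ is set only afterwards. Together with Lemma A.6, this puts every linearization point within its operation's interval.

The operations in item 3 find the object in a state of the form $xa^r$, where $a$ rests, so they leave the trajectory unchanged. Lines 6, 13 and 14 compute exactly the state that precedes each operation. The step bound follows from Lemma A.4. ∎

### A.3 Proof of correctness of DuraTree

A batch is *sealed* at the first write of Line 11 that publishes it, or at a successful Line 15. It is *accepted* at a successful Line 4. Observe that a node's round increases during every completed Tick on it.

Let $c$ be a node with parent $v$, and let $N$ denote the current number of acceptances from $c$. Call an execution of Forward *prompt* if it returns at Line 3, or if the test $\mathit{round}\le\rho+d$ holds at its Line 4.

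**Lemma A.8.**

1. *Batch $s>1$ of $c$ is sealed only after $\mathit{Rec}[c][s-1]$ is set. In each round of $v$ there is at most one acceptance from $c$ and at most one seal at $v$.*
2. *The batches of $c$ are accepted in the order $1,2,\dots$, each at most once.*
3. *If batch $s$ of $c$ is already sealed at a time when $v$ is in round $\rho$, then $\mathit{Rec}[c][s]$ is set before the round exceeds $\rho+d$.*
4. *When a Forward$(c)$ that read $s$ at Line 1 completes, the receipts of batches $1,\dots,s$ of $c$ are set.*
5. *$\mathit{Rec}[c][s]$ is set only after batch $s$ is accepted. It records the number and the map of the open batch of $v$ just before that acceptance.*

*Proof.* We use simultaneous induction on time. Each argument uses the statements only for earlier events. Parts (1), (2) and (5) imply the following.

$(*)$ Once batch $s$ is sealed, $N\ge s-1$. While $\mathit{Rec}[c][s]=\bot$, we have $N\le s$.

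(1) At a leaf, the previous operation has returned, so by (4) its receipt is set. At an internal node, the successful sealer of batch $s$ ran Forward$(c)$ at Line 14 while $X[c].k=s-1$, and (4) applies again.

In both cases the sealer then ran a complete Tick$(v)$. This Tick lies between the acceptances of batches $s-1$ and $s$, so they fall in different rounds. Likewise, the sealer of a batch of $v$ runs a complete Tick$(v)$ after seeing the previous seal at Line 13.

(2) Suppose Line 4 succeeds for batch $s$. The receipt was unset at Line 3, so by $(*)$ we had $s-1\le N\le s$ at Line 2. From then until Line 4 the round stayed in $[\rho,\rho+d]$, so by (1) there were at most $d+1$ further acceptances from $c$.

Just before Line 4, therefore, $0\le N-(s-1)\le d+2<m$. The test gives $N\equiv s-1$, so $N=s-1$.

(3) First we check that a completed prompt Forward that read $s\ge1$ leaves $\mathit{Rec}[c][s]$ set. This is clear if it returns at Line 3. Otherwise $N\ge s$ after Line 4. If $N=s$ at Line 5, then Line 6 ensures that the receipt is set. If $N>s$, it is already set by (1).

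Now, one of the rounds $\rho+1,\dots,\rho+d$ is congruent modulo $d$ to the child number of $c$. The Tick that ends this round runs Forward$(c)$ entirely within the round. That Forward is prompt, and it reads a batch number of at least $s$. By the preceding paragraph and (1), $\mathit{Rec}[c][s]$ is set before the round ends.

(4) The case $s=0$ is trivial, and prompt executions were handled above. For any other execution, batch $s$ was sealed before Line 2 and the round exceeds $\rho+d$ at Line 4, so (3) applies. The earlier receipts are set by (1).

(5) Suppose the Set at Line 6 succeeds. The receipt was unset at Line 5, so $(*)$ and the test at Line 6 give $N=s$ at that time. Thus the slot that was read describes batch $s$.

By (3), the round has advanced at most $d$ times between the acceptance of that batch and Line 5. By (1), there were at most $d+1$ seals at $v$ in this period. The number of the batch that it joined therefore lies between $y.k-d$ and $y.k+1$. This range has fewer than $m$ elements, so Line 6 decodes the number correctly. ∎

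**Proof of Theorem 5.1.** Define the *expansion* of a leaf's batch to be its operation. Define the expansion of an internal batch to be the concatenation of the expansions of the batches accepted into it, in order. By Lines 4 and 15, the map of a batch is the composition of its expansion.

Let $\Lambda$ be the expansion of the root's open batch. It grows only at its end. By Lemma A.8(2) it contains each operation at most once, and it contains only operations that have been invoked. Linearize an operation when it joins $\Lambda$, in the order of $\Lambda$.

At Line 12 we have the following invariant: the operation belongs to batch $s$ of $c$, and $\pi$ is the composition of the operations before it in that batch. In particular, $X[c].k\ge s-1$.

The invariant holds at the leaf. After Lines 13–15, batch $s$ is sealed. After Line 16, its receipt is set and correct, by Lemma A.8(4) and (5). So Line 17 restores the invariant at the parent. At the root, the invariant says that the operation is in $\Lambda$ and that $q_0\pi$ is the state just before it. This argument applies to every call, including restarts, because repeating the write at Line 11 changes nothing.

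Each level takes $O(1)$ steps. A call advances any one counter only $O(1)$ times, so a node's word has $O(\ell+d(\beta+\log d))$ bits. For sufficiently large $C$, this fits in $w$ bits for some $d\ge2$ with $d=\Theta(w/(\beta+\log w))$. ∎
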